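\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Super Ensemble Learning Without Smoothness,\\ for Almost Every Last Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A nonparametric super-learner regresses an outcome on $J$ fitted functions. Existing guarantees for estimating this regression, the oracle ensemble, assume that it is smooth or of bounded variation. We show that for almost every choice of the learners' last-layer weights no such assumption is needed, provided that the features entering each last layer have dimension at least $k>J$ in a small-ball sense. The true regression may be any bounded measurable function. It is fixed before the weights, and risks are averaged over the weights.

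For linear learners and a covariate density bounded above and below on the $k$-sphere, we obtain sharp answers: 1) the oracle ensemble has locally finite sectional variation, for every regression function and almost all weights, if and only if $k\geq 3J$; 2) the minimax excess risk relative to the best measurable ensemble is of order $n^{-(1-J/k)}$; 3) if treatment depends on the covariates only through the $J$ coordinates, by an arbitrary mechanism bounded away from zero, the treatment specific mean has minimax risk $n^{-\min\{1/2,(k-J)/(2J)\}+o(1)}$, and for $k>2J$ it can be estimated efficiently for almost all weights.

For general bounded learners and covariate distributions we prove the $L^1$ rate $n^{-(1-J/k)/2}$, the excess risk bound $(\log n/n)^{(k-J)/(k+J)}$, and local bounded variation and efficiency when $k>3J$. These two rates also hold for last layers trained by least squares with a well-conditioned Gram matrix, on average over a linear term in the true regression.
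\end{abstract}

\section{Introduction}

Suppose that a bounded outcome $Y$ is to be predicted from complex covariates $W$, such as an image, and that $J$ learners have already been fitted. Their outputs form a low-dimensional vector $Z$. The best way to combine them is the regression of $Y$ on $Z$, and the same regression is what one needs in order to adjust for $Z$ in a causal analysis. This article asks what must be assumed about the data distribution for this second stage to work.

{\bf Meta-HAL super-learner:}
The classical super-learner chooses among a small family of ensembles by cross-validation \cite{SL,VDL}. Wang, Zhang, Caffo, Lindquist and van der Laan \cite{MHAL} enlarge the family to all cadlag functions with bounded sectional variation norm, and fit it with the highly adaptive lasso (HAL) \cite{HAL,BvdL}. They view the library as a coordinate-transformation. Up to logarithms they obtain excess risk $n^{-2/3}$ relative to the best ensemble in this family, and they give conditions for asymptotically linear target features.

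They argue that the transformed problem will typically be simpler than the original one, so that the true function itself need not be regular. This is their main reason for preferring the method to ordinary HAL, and it is left as a heuristic. In their treatment specific mean example, bounded variation of the regressions on $Z$ is an assumption.

{\bf Worst-case barriers:}
Similar assumptions appear in regression on generated covariates \cite{MRS}, in propensity score matching \cite{AI}, and in doubly robust inference \cite{Bonvini}. In the worst case they cannot be removed. Without them there is no uniform rate for regression on a continuous $Z$ \cite{GKKW}, no distribution-free calibration of a continuous score \cite{GPR}, and no uniformly consistent estimator of a treatment specific mean \cite{RR}. Recent work on black-box learners replaces smoothness by assumptions on the errors of the learners \cite{BKW,JS,Gu}. We make no assumption on these errors.

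{\bf Most projections are smooth:}
In the worst case the true function oscillates exactly across the level sets of $Z$. A given function cannot do this for many different transformations. This is the principle behind the projection theorems of Marstrand \cite{Marstrand} and Kaufman \cite{Kaufman}. Almost every $J$-dimensional projection of a $k$-dimensional measure has a density with about $(k-J)/2$ derivatives in $L^2$ \cite{Falconer,PS}. Hunt and Kaloshin \cite{HK} use linear perturbations to study typical nonlinear maps in the same way.

Our Lemma \ref{lem:smooth} is a version of these classical facts. In statistics they are familiar as the ill-posedness of tomography \cite{JohnSil}. A related literature shows that most conditional means become nearly linear as the dimension tends to infinity \cite{HallLi,Leeb}. Here the dimension is fixed. Our contribution is to determine what this smoothing yields for meta-learning and causal inference, with matching lower bounds.

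{\bf The oracle ensemble is learnable without smoothness:}
We study two models. The general model allows arbitrary bounded learners with a linear last layer, and asks only that the features have dimension at least $k$. In the spherical model the learners are linear and $W$ has a density bounded above and below on the $k$-sphere. The true regression is arbitrary in both. With risks averaged over the last-layer weights, the results are as follows.

\begin{center}
\begin{tabular}{lll}
\toprule
 & Spherical model & General model\\
\midrule
Locally finite sectional variation & if and only if $k\geq 3J$ & if $k>3J$\\
$L^1$ distance to the oracle ensemble & $\asymp n^{-(1-J/k)/2}$ & $\lesssim n^{-(1-J/k)/2}$\\
Excess risk relative to the oracle ensemble & $\asymp n^{-(1-J/k)}$ & $\lesssim(\log n/n)^{(k-J)/(k+J)}$\\
Root-$n$ treatment specific mean & if $k>2J$, not if $k<2J$ & if $k>3J$\\
\bottomrule
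\end{tabular}
\end{center}

The rates improve as the dimension of the covariates grows. The excess risk is of smaller order than $n^{-2/3}$ once $k>3J$ in the spherical model and once $k>5J$ in the general model, although the comparison is with all measurable ensembles.

{\bf Efficient estimation with two arbitrary nuisance functions:}
The last row concerns a setting emphasized in \cite{MHAL}, in which treatment is known to depend on $W$ only through a summary $Z$. We allow any measurable outcome regression. We also allow any treatment mechanism that is bounded away from zero, even one chosen with knowledge of the outcome regression and the weights. For almost all weights we construct an efficient estimator of the treatment specific mean. On the sphere this works when the summary has less than half the dimension of the covariates. When it has more than half, we find the exact exponent of the slower minimax rate.

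\subsection{Organization of article}
Section \ref{sec:model} defines the two models and a family of ensembles. Section \ref{sec:smooth} treats the regularity of the oracle ensemble, and Section \ref{sec:rate} its estimation, including the case of trained weights. Section \ref{sec:tsm} treats the treatment specific mean. Section \ref{sec:disc} discusses the limits of the results. Appendix \ref{app:notation} collects notation and two geometric facts, and the remaining appendices contain the proofs.

\section{Statistical Model}\label{sec:model}

We observe $n\geq 3$ independent copies of $(W,Y)\sim P_0$, where $W$ is Euclidean and $Y\in[0,1]$. The regression $Q_0(W)=E_0(Y\mid W)$ is unrestricted. We write $Pf=\int f\,dP$, $P_n$ for the empirical measure, and $\|f\|_n^2=P_nf^2$.

\subsection{Coordinate-Transformation with a Linear Last Layer}
The library produces $Z=(Z_1,\ldots,Z_J)$, where
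\begin{equation}\label{eq:Z}
Z_j=F_j(W)+\theta_j^\top\phi_j(W).
\end{equation}
The real functions $F_j$ and the $\R^d$-valued feature maps $\phi_j$ are known and measurable. They may have been fitted on an independent sample. Let $\Lambda$ be the distribution of $\theta=(\theta_1,\ldots,\theta_J)$ under which the $\theta_j$ are independent and uniform on the unit ball of $\R^d$. ``Almost every $\theta$'' refers to $\Lambda$. Estimators may use $\theta$.

With $F_j=0$, (\ref{eq:Z}) describes $J$ pretrained networks with new last layers, as in the imaging application of \cite{MHAL}. An invertible output link does not change the information in $Z$. With $\theta$ small, (\ref{eq:Z}) describes a slight perturbation of an arbitrary bounded library $F$.

The oracle ensemble is
\[
Q_0^r(z)=E_0(Y\mid Z=z).
\]
It minimizes the squared error risk over all measurable ensembles. The excess risk of an ensemble $Q^r$ relative to it is $d_0^r(Q^r,Q_0^r)=P_0\{Q^r(Z)-Q_0^r(Z)\}^2$. We suppress the dependence on $\theta$.

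\subsection{Summary of Assumptions}
Fix $K\geq1$ and $k>J$.
\begin{description}
\item[(G) General model.] For each $j$, $|F_j|\leq K$ and $|\phi_j|\leq 1$. If $W'$ is an independent copy of $W$, then
\[
\Pr\{|\phi_j(W)-\phi_j(W')|\leq t\}\leq Kt^k\quad\text{for all }t>0.
\]
\item[(S) Spherical model.] The number $k$ is an integer, $d=k+1$, $F_j=0$ and $\phi_j(W)=W$. The vector $W$ lies on the unit sphere $S^k$ and has a density $\omega\in[1/K,K]$ with respect to the uniform distribution $\mu$.
\end{description}
In (G) the features may lie on an unknown manifold or fractal, and $k$ need not be an integer. In (S) the density $\omega$ is unknown and need not be continuous. Model (S) is a special case of (G), with a different $K$.

Unless stated otherwise, positive constants $c,C$ depend only on $J,k,d,K$ and on the positivity bound $\delta$ of Section \ref{sec:tsm}. Define
\begin{equation}\label{eq:beta}
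\beta=\begin{cases}(k-J)/(2J)&\text{in (G)},\\ (k-J)/J&\text{in (S)},\end{cases}
\qquad
\epsilon_n=\begin{cases}(\log n/n)^{(k-J)/(k+J)}&\text{in (G)},\\ n^{-(1-J/k)}&\text{in (S)}.\end{cases}
\end{equation}
The condition $\beta>1$ means $k>3J$ in (G) and $k>2J$ in (S). It is equivalent to $\epsilon_n=o(n^{-1/2})$.

\subsection{Family of Ensembles}
In (G), let $\nu$ be the uniform distribution on $[-K-2,K+2]^J$. Let $V_m$ consist of the real trigonometric polynomials with frequencies $\pi a/(K+2)$, where $a\in\mathbb Z^J$ and $|a|_\infty\leq m$. In (S), let $\nu$ be the distribution of $Z$ when $W\sim\mu$, and let $V_m$ consist of the polynomials of degree at most $m$. In both cases $\dim V_m\leq Cm^J$ for $m\geq1$. Let $T_m$ be the orthogonal projection of $L^2(\nu)$ onto $V_m$.

For real $p,q$, let $\rho(p,q)$ be $q/p$ truncated to $[0,1]$ if $p>0$, and $0$ otherwise. Our ensembles are
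\[
\mathcal Q^r_m=\{z\mapsto\rho(p(z),q(z)):p,q\in V_m\}.
\]
These classes increase with $m$ and contain $0$. Least squares fits over them are measurable minimizers of the empirical risk, up to an error of $n^{-2}$.

\section{Regularity of the Oracle Ensemble}\label{sec:smooth}

For a measurable $f$ with $|f|\leq 1$, let $q_f$ be the $\nu$-density of the signed measure $B\mapsto P_0\{f(W)1(Z\in B)\}$. Put $p=q_1$ and $q=q_{Q_0}$, so that $Q_0^r=q/p$. Proofs for this section are in Appendix \ref{app:smooth}.

\begin{lemma}\label{lem:smooth}
Assume (G) or (S), and let $|f|\leq1$. For almost every $\theta$, the density $q_f$ exists and lies in $L^2(\nu)$. Moreover,
\[
\int\|q_f-T_mq_f\|_\nu^2\,d\Lambda\leq Cm^{J-k}\quad\text{for all }m\geq1.
\]
\end{lemma}

The density $p$ may vanish or be very small. The next lemma passes from densities to their ratio without a lower bound on $p$.

\begin{lemma}\label{lem:ratio}
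If $0\leq q\leq p$ and $p>0$, then $p\,|\rho(p',q')-q/p|\leq|p-p'|+|q-q'|$ for all real $p',q'$.
\end{lemma}

Define
\[
b_m=\|p-T_mp\|_\nu+\|q-T_mq\|_\nu,\qquad r_m=\rho(T_mp,T_mq)\in\mathcal Q^r_m,\qquad a_m^2=d_0^r(r_m,Q_0^r).
\]
Lemma \ref{lem:ratio} gives $a_m^2\leq P_0|r_m-Q_0^r|\leq b_m$. In (S) we have $p\geq1/K$, and the lemma gives $a_m^2\leq Kb_m^2$. Hence, in both models,
\begin{equation}\label{eq:approx}
\int b_m^2\,d\Lambda\leq Cm^{J-k},\qquad\int a_m^2\,d\Lambda\leq Cm^{-J\beta}.
\end{equation}

We can now say when the sectional variation condition holds by itself. A box is a product of nondegenerate closed intervals. The sectional variation norm $\|\cdot\|_v^*$ on a box is anchored at its lower corner.

\begin{theorem}\label{th:var}
\ \begin{enumerate}
\item[(a)] Assume (G) with $k>3J$, or (S) with $k\geq3J$. For every $Q_0$ and almost every $\theta$, there is an open set $\Omega$ with $P_0(Z\in\Omega)=1$ on which $Q_0^r$ has a continuous version. This version has finite sectional variation norm on every box in $\Omega$.
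\item[(b)] Assume (S) with $W\sim\mu$ and $J<k<3J$. There is a $Q_0$ such that, for almost every $\theta$, no version of $Q_0^r$ has finite sectional variation norm on any box in the support of $Z$.
\end{enumerate}
\end{theorem}

\section{Convergence Rate Relative to the Best Measurable Ensemble}\label{sec:rate}

Let $(e_a)$ be an orthonormal basis of $V_m\subset L^2(\nu)$, with $m=\lceil n^{1/k}\rceil$. The series ensemble is
\[
\tilde Q_n^r=\rho(p_n,q_n),\qquad p_n=\sum_aP_n\{e_a(Z)\}\,e_a,\qquad q_n=\sum_aP_n\{Ye_a(Z)\}\,e_a.
\]
In (S), put $Q_n^r=\tilde Q_n^r$. In (G), let $Q_n^r$ be the least squares fit over $\mathcal Q^r_m$ with $m=\lceil(n/\log n)^{2/(k+J)}\rceil$. Proofs for this section are in Appendix \ref{app:rate}.

\begin{theorem}\label{th:upper}
Assume (G) or (S). For every $Q_0$,
\begin{align}
\int E\,P_0|\tilde Q_n^r-Q_0^r|\,d\Lambda&\leq Cn^{-(1-J/k)/2},\label{eq:L1}\\
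\int E\,d_0^r(Q_n^r,Q_0^r)\,d\Lambda&\leq C\epsilon_n.\label{eq:L2}
\end{align}
\end{theorem}

By orthogonality, the excess risk of $Q_n^r(Z)$ relative to $Q_0$ is that of the oracle plus $d_0^r(Q_n^r,Q_0^r)$. Thus (\ref{eq:L2}) is an oracle inequality with leading constant one over all measurable ensembles.

\begin{theorem}\label{th:lower}
Assume (S) with $W\sim\mu$. For every $n$ and every estimator $\hat Q^r$, which may use $\theta$ and the unreduced data, there is a $\{0,1\}$-valued $Q_0$ such that
\[
\int E\,P_0|\hat Q^r-Q_0^r|\,d\Lambda\geq cn^{-(1-J/k)/2},\qquad\int E\,d_0^r(\hat Q^r,Q_0^r)\,d\Lambda\geq cn^{-(1-J/k)}.
\]
\end{theorem}

Both rates of Theorem \ref{th:upper} are therefore minimax in (S). For integer $k$, the exponent in (\ref{eq:L1}) cannot be improved under (G) either.

\subsection{Trained Last Layers}
Trained weights depend on the distribution, so they might always fall in the exceptional set. The next theorem rules this out for two kinds of libraries. Nothing is perturbed by the analyst. The average is over a linear term in the true regression, whose nonlinear part remains arbitrary.

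\begin{theorem}\label{th:trained}
\ \newline
{\bf Definitions:} Let $(W,Y^0)\sim P_0$ satisfy (G), and let $\phi=(\phi_1,\ldots,\phi_J)\in\R^{Jd}$. For $|t|\leq1$, let $P_t$ be the distribution of $(W,Y)$ with $Y=Y^0+t^\top\phi(W)$. The library is fitted on a training sample from $P_t$, and the ensemble on $n$ further observations. Condition on the training values of $(W,Y^0)$.
\newline
{\bf Assumptions:} One of the following holds.
\begin{enumerate}
\item[(i)] Each $Z_j$ is the least squares fit of $Y$ on $\phi_j(W)$, and the training Gram matrix of $\phi$ has smallest eigenvalue at least $1/K$.
\item[(ii)] $J=1$, and $Z$ is the fit of any equivariant learner: adding $t^\top\phi$ to the outcomes adds $t^\top\phi$ to the fit. Its fit at $t=0$ is bounded by $K$.
\end{enumerate}
{\bf Conclusion:} After fixed affine rescalings of $Y$ and $Z$, the bounds (\ref{eq:L1}) and (\ref{eq:L2}) for model (G) hold under $P_t$, with the average over $\theta$ replaced by the uniform average over $|t|\leq1$.
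\end{theorem}

When the Gram matrix is nonsingular, any learner becomes equivariant if it is run on the residuals of a linear regression and the linear fit is added back. The learner need not be consistent or converge to a limit.

\section{Treatment Specific Mean}\label{sec:tsm}

Now let $O=(W,A,Y)$ with binary $A$. Put $Q_0(W)=E_0(Y\mid A=1,W)$ and $G_0(W)=P_0(A=1\mid W)$, and assume $G_0\geq\delta$ for a known $\delta\in(0,1)$. The target is $\psi_0=P_0Q_0$. Models (G) and (S) restrict only the library and the distribution of $W$.

\subsection{Target Feature of the Oracle Estimator}
First we leave $G_0$ unrestricted and consider the parameter of the reduced data. Put
\[
Q_0^r=E_0(Y\mid A=1,Z),\qquad G_0^r=E_0(A\mid Z),\qquad\psi^r=P_0Q_0^r,\qquad D^r=\frac{A}{G_0^r}(Y-Q_0^r)+Q_0^r-\psi^r.
\]
Let $\psi_n^r$ be the two-fold cross-fitted one-step estimator \cite{DML}. It estimates $Q_0^r$ and $G_0^r$ by the ensembles in (\ref{eq:L2}), and truncates the estimate of $G_0^r$ from below at $\delta$.

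\begin{theorem}\label{th:feature}
Assume (G) or (S). For all measurable $Q_0$ and $G_0\geq\delta$ that do not depend on $\theta$,
\[
\int E|\psi_n^r-\psi^r-P_nD^r|\,d\Lambda\leq C\epsilon_n.
\]
The right side is $o(n^{-1/2})$ if $k>3J$ in (G), and if $k>2J$ in (S).
\end{theorem}

\subsection{Efficient Estimation Under an Arbitrary Treatment Mechanism}
Now suppose that
\begin{equation}\label{eq:g}
G_0(W)=g(Z)\quad\text{for an unknown measurable }g\geq\delta,
\end{equation}
so that $Z$ is a balancing score \cite{RosRub} and $\psi^r=\psi_0$. The mechanism is now aligned with $\theta$ and is not smoothed at all. Theorem \ref{th:feature} does not apply, and $g$ cannot be estimated at any uniform rate.

However, under (\ref{eq:g}) we have $E_0(Y\mid A=1,Z)=E_0\{Q_0(W)\mid Z\}$, which does not involve $g$. We exploit this with balancing weights, following Hirshberg and Wager \cite{HW}; see also \cite{Gu}. The size of the approximation errors $a_m$ depends on $\theta$ and is unknown, so we balance all resolutions at once.

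{\bf Step 1.} Fix an enumeration $f_1,f_2,\ldots$ of the $[0,1]$-valued step functions of $W$ with finitely many rational values and knots. Set aside $\lceil n^{1/4}\rceil$ observations. On these, let $f$ minimize the empirical mean of $A\{Y-f_i(W)\}^2$ over $i\leq\lceil\log n\rceil$. Put $Y^f=\{Y-f(W)+1\}/2$.

The remaining steps use the other observations. We still denote their number by $n$, since the omission changes bounded averages by $o(n^{-1/2})$.

{\bf Step 2.} Let $D_l=2^{lJ}$. Let $l_0$ and $L$ be the smallest integers with $D_{l_0}\geq n^{1/4}$ and $D_L\geq n$. Let $\hat r$ minimize $P_nA\{Y^f-r(Z)\}^2$ over $r\in\mathcal Q^r_{2^{l_0}}$.

{\bf Step 3.} Let $\mathcal H_l=\{r-r':r,r'\in\mathcal Q^r_{2^l}\}$. For weights $\gamma\in[0,1/\delta]^n$, define
\[
I(\gamma)=\max_{0\leq l\leq L}\ \sup_{h\in\mathcal H_l}\frac{|P_n(A\gamma-1)h(Z)|}{\sqrt{D_l/n}\,(\|h\|_n+1/n)}.
\]
Let $\gamma_n$ minimize the convex function $P_nA\gamma^2+I(\gamma)/\log n$. These weights depend on the data only through the pairs $(Z_i,A_i)$.

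{\bf Step 4.} Return
\[
\psi_n=P_n\{f-1+2\hat r+2A\gamma_n(Y^f-\hat r)\}.
\]

\begin{theorem}\label{th:eff}
\ \newline
{\bf Assumptions:} Assume (G) or (S), and (\ref{eq:g}). The distribution of $W$ and the measurable function $Q_0$ do not depend on $\theta$. Recall $\beta$ from (\ref{eq:beta}).
\newline
{\bf Conclusion:}
\begin{enumerate}
\item[(a)] We have
\begin{equation}\label{eq:risk}
\int\sup_{g\geq\delta}E|\psi_n-\psi_0|\,d\Lambda\leq
\begin{cases}Cn^{-1/2}&\text{if }\beta>1,\\ C(\log n)^3n^{-\beta/2}&\text{if }\beta\leq1.\end{cases}
\end{equation}
\item[(b)] Suppose that $k>3J$ in (G), or $k>2J$ in (S). For almost every $\theta$ and every fixed $g\geq\delta$,
\[
\psi_n-\psi_0=P_nD^*+o_P(n^{-1/2}),\qquad D^*=\frac{A}{G_0(W)}\{Y-Q_0(W)\}+Q_0(W)-\psi_0.
\]
The exceptional set of $\theta$ does not depend on $g$. The empirical variance of $A\gamma_n(Y-f)+f$ is consistent for $P_0D^{*2}$.
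\end{enumerate}
\end{theorem}

The function $D^*$ is the canonical gradient for the full data. Thus $\psi_n$ is efficient, and Wald intervals are asymptotically valid whenever $P_0D^{*2}>0$. The integral in (\ref{eq:risk}) is an outer integral if necessary. Theorems \ref{th:feature} and \ref{th:eff} are proved in Appendix \ref{app:eff}.

\subsection{The Minimax Exponent}
In (S), let $\mathfrak R_n$ be the minimax value of the risk in (\ref{eq:risk}). The infimum is over all estimators based on $\theta$ and the unreduced data. The supremum is over the density $\omega$ and the conditional distribution of $Y$ given $(A,W)$.

\begin{theorem}\label{th:minimax}
In (S), for all integers $1\leq J<k$ and every $\delta\in(0,1)$,
\[
\lim_{n\to\infty}\frac{-\log\mathfrak R_n}{\log n}=\min\Big\{\frac12,\ \frac{k-J}{2J}\Big\}.
\]
The lower bound holds even if $W$ is known to be uniform.
\end{theorem}

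The proof, in Appendix \ref{app:lower}, matches moments of two priors, as in \cite{Robins09,Zeng}. The additional difficulty is that the priors on $Q_0$ may not depend on $\theta$, so their cells cannot be aligned with the level sets of $Z$. We therefore make $g$ a product of factors from neighboring cells. Each treated observation then carries the factor that hides the change in its own outcome distribution.

\section{Discussion}\label{sec:disc}

The results give a precise form to the suggestion in \cite{MHAL} that a coordinate-transformation typically simplifies the estimation problem. Each dimension that is averaged out contributes half a derivative to the densities whose ratio is the oracle ensemble. On the sphere, keeping at most a third of the dimensions gives local bounded variation. Keeping less than half gives efficient causal inference when $Z$ is a balancing score.

The order of the quantifiers matters. The exceptional set of weights depends on the distribution, and we give no test for membership in it. If $Q_0$ is a rough function of $Z$ itself, then that $\theta$ is exceptional. The results also do not say that the oracle ensemble is close to $Q_0$, or that $\psi^r$ is close to $\psi_0$ when (\ref{eq:g}) fails. Those properties depend on the quality of the library.

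Two questions remain open in the general model. For integer $k$, we place the optimal excess risk exponent only between $(k-J)/(k+J)$ and $(k-J)/k$, and the root-$n$ threshold only between $2J$ and $3J$. In both cases the loss in our proof comes from regions where $Z$ has very small density. In the spherical model at $k=2J$, we determine the risk of the treatment specific mean only up to logarithms. Finally, the constants depend on the dimensions, and we make no claim that the fits over $\mathcal Q^r_m$ or the weights $\gamma_n$ can be computed quickly.

\appendix

\section{Notation and Two Facts About the Sphere}\label{app:notation}
\begin{description}
\item[$\Lambda$, $\mu$, $\nu$:] distribution of the weights, uniform distribution on $S^k$, reference distribution for $Z$.
\item[$p$, $q$, $Q_0^r=q/p$:] $\nu$-density of $Z$, the same density weighted by $Q_0$, oracle ensemble.
\item[$V_m$, $T_m$, $\mathcal Q_m^r$:] linear space of degree $m$, projection onto it, truncated ratios of its elements.
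\item[$r_m$, $a_m$, $b_m$:] approximating ensemble, its error, error of the two densities.
\end{description}

In (S), the matrix with rows $\theta_j^\top$ has rank $J$ almost surely. Let $\bar Z$ be the coordinates of $W$ along an orthonormal basis of its row space. Then $\bar Z$ is an invertible linear function of $Z$. Under $\mu$, its density on the unit ball is proportional to $(1-|z|^2)^{(k-J-1)/2}$. This is bounded, so
\begin{equation}\label{eq:slab}
\mu(|\bar Z-z|_\infty\leq t)\leq Ct^J\quad\text{for all }z\text{ and }t>0.
\end{equation}
For every integer $M\geq1$, the sphere can be partitioned into $M$ cells of measure $1/M$ and diameter at most $C_kM^{-1/k}$ \cite{Leopardi}. We fix one such partition and call it the $M$-partition. It does not depend on $\theta$.

\section{Proofs for Regularity of the Oracle Ensemble}\label{app:smooth}

{\bf Proof of Lemma \ref{lem:smooth} in (G):}
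This is Kaufman's Fourier argument \cite{Kaufman}. Put $c_f(\xi)=P_0\{f(W)e^{-i\xi^\top Z}\}$. The measure $\Lambda$ is bounded by a constant times the standard Gaussian measure, so it suffices to bound the Gaussian average of $|c_f(\xi)|^2$. Write this square as an expectation over $(W,W')$ and integrate over $\theta$ first. The factors involving $f$ and $F$ have modulus at most one. Hence
\begin{equation}\label{eq:fourier}
\int|c_f(\xi)|^2d\Lambda\leq C\,E\exp\Big\{-\frac12\sum_j\xi_j^2|\phi_j(W)-\phi_j(W')|^2\Big\}\leq C|\xi|_\infty^{-k}.
\end{equation}
For the last step, keep only a term with $|\xi_j|=|\xi|_\infty$ and use
\[
Ee^{-\xi_j^2R^2/2}=\int_0^\infty te^{-t^2/2}\Pr(R\leq t/|\xi_j|)\,dt,\qquad R=|\phi_j(W)-\phi_j(W')|.
\]
Since $k>J$, summing (\ref{eq:fourier}) over the frequencies with $|a|_\infty>m$ gives at most $Cm^{J-k}$. A signed measure on a torus with square summable Fourier coefficients has a density in $L^2$. Parseval's identity completes the proof. $\Box$

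{\bf Proof of Lemma \ref{lem:smooth} in (S):}
Let $\Pi_\theta$ be conditional expectation given $Z$ in $L^2(\mu)$, so that $q_f=\Pi_\theta(\omega f)$. This operator averages over the orthogonal transformations that fix every $\theta_j$. It therefore preserves each space $\mathbb H_l$ of spherical harmonics of degree $l$.

An invariant polynomial is a polynomial in $\bar Z$ and in the squared length of the remaining coordinates, which equals $1-|\bar Z|^2$ on the sphere. Thus $\Pi_\theta$ maps $\bigoplus_{l\leq m}\mathbb H_l$ onto $V_m$. Its rank on $\mathbb H_l$ is $\binom{l+J-1}{J-1}$.

The self-adjoint operator $\int\Pi_\theta\,d\Lambda$ commutes with all orthogonal transformations. The space $\mathbb H_l$ is irreducible and has dimension at least $\binom{l+k-1}{k-1}$ \cite{DaiXu}. So the operator acts on $\mathbb H_l$ as a scalar, and taking traces shows that this scalar is at most
\[
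\binom{l+J-1}{J-1}\Big/\binom{l+k-1}{k-1}\leq C(1+l)^{J-k}.
\]
If $(\omega f)_l$ is the component of $\omega f$ in $\mathbb H_l$, it follows that
\begin{equation}\label{eq:sobolev}
\int\sum_l(1+l)^{k-J}\|\Pi_\theta(\omega f)_l\|_\mu^2\,d\Lambda\leq C\|\omega f\|_\mu^2\leq C.
\end{equation}
The claim follows because $q_f-T_mq_f=\sum_{l>m}\Pi_\theta(\omega f)_l$. $\Box$

{\bf Proof of Lemma \ref{lem:ratio}:}
If $p'\leq0$, the left side is at most $p\leq|p-p'|$. Otherwise let $r=\rho(p',q')$. If $r>q/p$, then $r>0$, so $q'\geq rp'$ and $rp-q\leq r(p-p')+q'-q$. If $r<q/p$, then $r<1$, so $q'\leq rp'$ and $q-rp\leq q-q'+r(p'-p)$. $\Box$

{\bf Proof of Theorem \ref{th:var}(a):}
Let $H^J$ denote the Sobolev space of functions with $J$ derivatives in $L^2$. In (G), (\ref{eq:fourier}) and $k>3J$ show that $p,q\in H^J$ for almost every $\theta$. In (S), (\ref{eq:sobolev}) and $k-J\geq2J$ show that $p(Z)$ and $q(Z)$ lie in $H^J(S^k)$ for almost every $\theta$. Use the coordinates $(\bar z,\sqrt{1-|\bar z|^2}\,v)$, with $|\bar z|<1$ and $v\in S^{k-J}$. The two functions do not depend on $v$, so they are locally in $H^J$ in the interior of the support of $Z$.

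In dimension $J$, functions locally in $H^J$ are continuous and form an algebra, which contains the reciprocal of each of its positive elements \cite[Chapter 13]{Taylor}. Let $\Omega$ be the set of interior points of the support of $\nu$ at which $p>0$. Then $P_0(Z\in\Omega)=1$, and $q/p$ is locally in $H^J$ on $\Omega$.

Let $B\subset\Omega$ be a box, and write $\partial_s=\prod_{j\in s}\partial_j$. For a smooth function $u$, the variation of its $s$-specific section is the integral of $|\partial_su|$ over a face of $B$. On an interval $[a,b]$ we have $|v(a)|\leq(b-a)^{-1}\int|v|+\int|v'|$. Applying this in each coordinate outside $s$ gives
\[
\|u\|_v^*\leq C_B\sum_{s\subset\{1,\ldots,J\}}\int_B|\partial_su|\leq C_B'\|u\|_{H^J(B)}.
\]
Apply this bound to mollifications of $q/p$. They converge on $B$ both uniformly and in $H^J$, and variation is lower semicontinuous under uniform convergence. $\Box$

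{\bf Proof of Theorem \ref{th:var}(b):}
Let $f_l$ take independent standard normal values on the cells of the $2^l$-partition, independently over $l\geq1$. Put $f=\sum_ll^{-2}f_l$. Since $E\|f_l\|_\infty\leq C\sqrt l$, the function $f$ is almost surely bounded.

Fix a $\theta$ of full rank and a box $B$ in the interior of the support of $Z$. In this proof constants may depend on both. Put $\partial=\partial_1\cdots\partial_J$ and
\[
N_B(u)=\sup\Big\{\int u\,\partial\chi\,dz:\ \chi\text{ smooth, supported in the interior of }B,\ |\chi|\leq1\Big\}.
\]
A countable set of test functions suffices. Integration by parts shows that $N_B(u)$ is at most the sectional variation norm of any version of $u$.

Let $M=2^l$ and $h=\lambda C_kM^{-1/k}$, where $\lambda\geq1$ is chosen below. For large $l$, place at least $ch^{-J}$ bumps $\chi_i(z)=\chi\{(z-z_i)/h\}$ with disjoint supports inside $B$, where $\chi\neq0$ is fixed and $|\chi|\leq 1$. Let $v$ be the Lebesgue density of $Z$, which is smooth and positive on $B$, and put $\Phi_i=(\partial\chi_i/v)(Z)$. Then
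\[
\int(\Pi_\theta f_l)\,\partial\chi_i\,dz=\int f_l\Phi_i\,d\mu.
\]
This is a centered normal variable with variance $\|\bar\Phi_i\|_\mu^2/M$, where $\bar\Phi_i$ is the cellwise average of $\Phi_i$.

We have $\|\Phi_i\|_\mu\geq ch^{-J/2}$. The function $\Phi_i$ has Lipschitz constant at most $Ch^{-J-1}$, and by (\ref{eq:slab}) the cells meeting its support have total measure at most $Ch^J$. Hence $\|\Phi_i-\bar\Phi_i\|_\mu\leq Ch^{-J/2}/\lambda$. For a large fixed $\lambda$ we obtain $\|\bar\Phi_i\|_\mu\geq ch^{-J/2}$.

Every sum $\sum_i\pm\chi_i$ is an admissible test function. By Jensen's inequality,
\[
EN_B(\Pi_\theta f)\geq l^{-2}EN_B(\Pi_\theta f_l)\geq cl^{-2}h^{-3J/2}M^{-1/2}\geq cl^{-2}M^{(3J-k)/(2k)}.
\]
The right side tends to infinity with $l$. A countable centered Gaussian family that is bounded with positive probability has an integrable supremum, by the Gaussian zero-one law and Fernique's theorem \cite{LT}. Therefore $N_B(\Pi_\theta f)=\infty$ almost surely.

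By Fubini's theorem, some bounded realization of $f$ has this property for almost every $\theta$ and every rational box in the interior of the support. Rescale it affinely into $[0,1]$ to obtain $Q_0$. $\Box$

\section{Proofs for Convergence Rates}\label{app:rate}

For $0\leq t<1$, the inequality $t<\rho(p(z),q(z))$ holds exactly when $p(z)>0$ and $q(z)-tp(z)>0$. These are two linear inequalities in $(p,q)\in V_m^2$. So $\mathcal Q_m^r$ is a VC-subgraph class of dimension at most $Cm^J$. By \cite[Theorem 2.6.7]{vdVW}, its covering numbers satisfy
\begin{equation}\label{eq:entropy}
\log N(t,\mathcal Q_m^r,\|\cdot\|_n)\leq Cm^J\log(e/t),\qquad 0<t\leq1.
\end{equation}

{\bf Proof of Theorem \ref{th:upper}:}
We have $P_0e_a^2\leq K$ in (S). In (G) we may use the trigonometric basis, for which $e_a^2\leq2$. So the function $e=|p_n-p|+|q_n-q|$ satisfies $E\|e\|_\nu^2\leq C(b_m^2+m^J/n)$. Lemma \ref{lem:ratio} gives
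\begin{equation}\label{eq:condL1}
E\,P_0|\tilde Q_n^r-Q_0^r|\leq E\|e\|_\nu\leq C\big(b_m+\sqrt{m^J/n}\big).
\end{equation}
In (S) it also gives $d_0^r(\tilde Q_n^r,Q_0^r)\leq K\|e\|_\nu^2$. Integrate over $\theta$ using (\ref{eq:approx}), with $m=\lceil n^{1/k}\rceil$. This proves (\ref{eq:L1}) in both models and (\ref{eq:L2}) in (S).

For least squares over a $[0,1]$-valued class of VC-subgraph dimension $D$, the expected excess risk is at most twice the squared approximation error plus $CD\log n/n$ \cite[Theorems 11.4 and 11.5]{GKKW}. An optimization error of $n^{-2}$ adds at most $2n^{-2}$. Hence, in (G),
\begin{equation}\label{eq:condL2}
E\,d_0^r(Q_n^r,Q_0^r)\leq 2b_m+Cm^J\log n/n.
\end{equation}
Since $\int b_m\,d\Lambda\leq Cm^{-(k-J)/2}$, the stated choice of $m$ gives (\ref{eq:L2}). $\Box$

{\bf Proof of Theorem \ref{th:lower}:}
Take $M=2n$. Let $Y=Q_0(W)=(1+\sigma_i)/2$ on cell $i$ of the $M$-partition, where the $\sigma_i$ are independent uniform signs. Fix $\theta$ and $z$, and let $w_i$ be the conditional probability of cell $i$ given $Z=z$. Then
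\[
Q_0^r(z)=\frac12+\frac12\sum_iw_i\sigma_i.
\]
The cells meeting the level set $\{Z=z\}$ lie in a slab of width $CM^{-1/k}$. By (\ref{eq:slab}), at most $b=CM^{1-J/k}$ of the $w_i$ are positive.

Let $\mathcal U$ be the set of cells that contain no observation. Given the data, their signs are still independent and uniform. Symmetry and the inequalities of Khintchine and Cauchy--Schwarz give
\[
E\{|\hat Q^r(z)-Q_0^r(z)|\mid\text{data}\}\geq c\Big(\sum_{i\in\mathcal U}w_i^2\Big)^{1/2}\geq cb^{-1/2}\sum_{i\in\mathcal U}w_i.
\]
Each cell belongs to $\mathcal U$ with probability at least $1/2$, so the expectation is at least $cb^{-1/2}$. Integrate over $z$ and $\theta$. The prior on the signs does not depend on $\theta$, so some sign vector satisfies the first bound. Jensen's inequality gives the second. $\Box$

{\bf Proof of Theorem \ref{th:trained}:}
In case (ii), $Z$ has the form (\ref{eq:Z}) with $\theta=t$ and with $F$ equal to the fit at $t=0$.

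In case (i), let $\Sigma$ be the training Gram matrix and $\Delta$ its block diagonal part. The fitted weights are $\hat\theta(t)=\hat\theta(0)+\Delta^{-1}\Sigma t$. We have $|\hat\theta_j(0)|\leq K$, $\|\Delta^{-1}\Sigma\|\leq KJ$ and $\|\Sigma^{-1}\Delta\|\leq K$. Divide $Z$ by $K(1+J)$. It then has the form (\ref{eq:Z}) with $F=0$, and for uniform $t$ the distribution of its weights is bounded by $C\Lambda$.

In both cases, map the range $[-\sqrt J,1+\sqrt J]$ of $Y$ affinely onto $[0,1]$. The regression function under $P_t$ is a linear combination, with bounded coefficients, of $1$, $E_0(Y^0\mid W)$ and the coordinates of $\phi$. These finitely many functions $f$ do not depend on $t$. Since $q_f$ is linear in $f$, we have $b_m\leq C\sum_f\|q_f-T_mq_f\|_\nu$. By Lemma \ref{lem:smooth}, the average of $b_m^2$ over $t$ is at most $Cm^{J-k}$. Now average (\ref{eq:condL1}) and (\ref{eq:condL2}) over $t$. $\Box$

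\section{Proofs for Asymptotic Linearity}\label{app:eff}

{\bf Proof of Theorem \ref{th:feature}:}
The distribution of $W$ given $A=1$ has a density between $\delta$ and $1/\delta$ relative to that of $W$. It therefore satisfies the same model with a larger constant, and the two $L^2$ norms are equivalent. Each fold contains at least $cn$ treated observations, except with exponentially small probability. By (\ref{eq:L2}), the estimates $\hat Q$ and $\hat G$ from either fold have squared $L^2(P_0)$ errors of mean at most $C\epsilon_n$, on average over $\theta$.

Let $P_n^1$ be the empirical measure of the other fold. Put $U(Q,G)=A(Y-Q)/G+Q$. Then
\[
P_n^1U(\hat Q,\hat G)-\psi^r-P_n^1D^r=(P_n^1-P_0)\{U(\hat Q,\hat G)-U(Q_0^r,G_0^r)\}+P_0\frac{(\hat G-G_0^r)(\hat Q-Q_0^r)}{\hat G}.
\]
A conditional variance bound shows that the first term has averaged absolute mean at most $C\sqrt{\epsilon_n/n}\leq C\epsilon_n$. The Cauchy--Schwarz inequality gives the same bound for the second. Average over the two folds, with weights proportional to their sizes. $\Box$

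The proof of Theorem \ref{th:eff} uses one maximal inequality.

\begin{lemma}\label{lem:max}
Given $Z_1,\ldots,Z_n$, let $\zeta_1,\ldots,\zeta_n$ be independent, centered and bounded by $1/\delta$. For $s\in\{1,2\}$, put
\[
S=\max_{l\leq L}\sup_{h\in\mathcal H_l}\frac{|P_n\zeta h^s|}{\sqrt{D_l/n}\,(\|h\|_n+1/n)}.
\]
Then $ES^2\leq C\log n$.
\end{lemma}

\begin{proof}
By (\ref{eq:entropy}), the class $\{h^s:h\in\mathcal H_l\}$ has an $n^{-2}$-net in $\|\cdot\|_n$ with at most $\exp(CD_l\log n)$ elements. Replacing $h^s$ by the nearest net element $u$ changes the ratio by at most $1/\delta$. Also $\|u\|_n\leq\|h\|_n+1/n$, because $|h|\leq1$. Hoeffding's inequality and a union bound give
\[
\Pr(S>t+1/\delta)\leq2\sum_{l\leq L}\exp\{D_l(C\log n-\delta^2t^2/2)\}.
\]
Integrate this bound over $t\geq C'\sqrt{\log n}$, using $D_l\geq1$ and $L\leq C\log n$.
\end{proof}

{\bf Proof of Theorem \ref{th:eff}:}
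We first treat $f$ as a fixed function and then account for its selection.

{\em Decomposition.}
Let $Q_f^r=E_0\{(Q_0-f+1)/2\mid Z\}$. By (\ref{eq:g}), $A$ and $W$ are independent given $Z$, so $Q_f^r=E_0(Y^f\mid A=1,Z)$. Put $Q_f=f-1+2Q_f^r=f+E_0(Q_0-f\mid Z)$. Then $P_0Q_f=\psi_0$ and $\|Q_f-Q_0\|_{P_0}\leq\|f-Q_0\|_{P_0}$. Direct calculation gives
\begin{equation}\label{eq:decomp}
\psi_n-\psi_0=(P_n-P_0)Q_f+P_nA\gamma_n(Y-Q_f)+2R_f,\qquad R_f=P_n(A\gamma_n-1)(Q_f^r-\hat r).
\end{equation}
Given all pairs $(Z_i,A_i)$, the summands of the second term are independent, centered and bounded. The first two terms therefore have absolute mean at most $Cn^{-1/2}$.

{\em Imbalance.}
Lemma \ref{lem:max} with $\zeta=A/g-1$ gives $EI(1/g)^2\leq C\log n$. The weights $1/g(Z_i)$ are feasible in Step 3. Comparing objective values gives
\begin{equation}\label{eq:weights}
I(\gamma_n)\leq I(1/g)+\delta^{-2}\log n,\qquad P_nA\gamma_n^2\leq P_nA/g^2+I(1/g)/\log n.
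\end{equation}
In particular, $EI(\gamma_n)^2\leq C(\log n)^2$.

{\em Initial fit.}
Apply the construction of Section \ref{sec:smooth} to the regression function $(Q_0-f+1)/2$. Let $u_l\in\mathcal Q^r_{2^l}$ be the resulting approximation of $Q_f^r$, and let $\alpha_{l,f}=\|u_l-Q_f^r\|_{P_0}$. Neither depends on $g$. By (\ref{eq:approx}),
\begin{equation}\label{eq:alpha}
\int\alpha_{l,f}\,d\Lambda\leq CD_l^{-\beta/2}.
\end{equation}
Put $h=\hat r-u_{l_0}\in\mathcal H_{l_0}$. The definition of $\hat r$ gives $P_nAh^2\leq2P_nA(Y^f-u_{l_0})h+n^{-2}$. Since $\delta\|h\|_n^2\leq P_ngh^2$,
\[
\delta\|h\|_n^2\leq|P_n(A-g)h^2|+2|P_nA(Y^f-Q_f^r)h|+2\|Q_f^r-u_{l_0}\|_n\|h\|_n+n^{-2}.
\]
Apply Lemma \ref{lem:max} to the first two terms on the right. If $\|h\|_n\geq1/n$, divide by $\|h\|_n$. In either case we obtain
\begin{equation}\label{eq:pilot}
(E\|h\|_n^2)^{1/2}\leq C\big(\alpha_{l_0,f}+\sqrt{D_{l_0}\log n/n}\big).
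\end{equation}

{\em Remainder.}
Write
\[
Q_f^r-\hat r=(u_{l_0}-\hat r)+\sum_{l=l_0+1}^L(u_l-u_{l-1})+(Q_f^r-u_L).
\]
The first term lies in $\mathcal H_{l_0}$ and the $l$th increment lies in $\mathcal H_l$. Bound their contributions to $R_f$ using the definition of $I(\gamma_n)$. The last term contributes at most $\delta^{-1}\|Q_f^r-u_L\|_n$, and $D_L\geq n$. By the Cauchy--Schwarz inequality, (\ref{eq:weights}) and (\ref{eq:pilot}),
\begin{equation}\label{eq:rem}
\sup_gE|R_f|\leq C\log n\Big\{\sum_{l=l_0}^L\sqrt{D_l/n}\,\alpha_{l,f}+n^{-3/4}\sqrt{\log n}\Big\}.
\end{equation}

{\em Part (a).}
The selected $f$ is independent of the remaining observations. So the bounds on the first two terms of (\ref{eq:decomp}) still hold. Bound its remainder by $\sum_{i\leq\lceil\log n\rceil}|R_{f_i}|$, and integrate (\ref{eq:rem}) using (\ref{eq:alpha}). The integrated sum over $l$ is at most $Cn^{-1/2-(\beta-1)/8}$ if $\beta>1$, and at most $C(\log n)n^{-\beta/2}$ if $\beta\leq1$. This proves (\ref{eq:risk}).

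{\em Part (b).}
Fix $\beta'\in(1,\beta)$. By (\ref{eq:alpha}), for almost every $\theta$,
\[
\sum_{i\geq1}i^{-2}\sum_{l\geq0}D_l^{\beta'/2}\alpha_{l,f_i}<\infty.
\]
This condition does not involve $g$. Under it, (\ref{eq:rem}) shows that $\sum_{i\leq\lceil\log n\rceil}E|R_{f_i}|=o(n^{-1/2})$. Fix such a $\theta$ and any $g$.

The step functions $f_i$ approximate $Q_0$ in $L^2(P_0)$. Hoeffding's inequality for the $\lceil\log n\rceil$ candidates, together with $g\geq\delta$, gives $\|f-Q_0\|_{P_0}=o_P(1)$.

Next we show that the weights are consistent. By (\ref{eq:weights}),
\[
P_nA(\gamma_n-1/g)^2\leq I(1/g)/\log n-2P_nA(\gamma_n-1/g)/g.
\]
The first term is $o_P(1)$. For the second, fix $\eta>0$. The union of the $V_m$ is dense in the continuous functions on the range of $Z$. So there are a fixed $l$ and a $u\in\mathcal Q^r_{2^l}\subset\mathcal H_l$ with $P_0|u-\delta/g|\leq\eta$. For large $n$,
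\[
|P_nA(\gamma_n-1/g)\delta/g|\leq2\sqrt{D_l/n}\,\{I(\gamma_n)+I(1/g)\}+\delta^{-1}P_n|u-\delta/g|\leq\eta/\delta+o_P(1).
\]
Since $\eta$ is arbitrary, $P_nA(\gamma_n-1/g)^2=o_P(1)$.

Finally, (\ref{eq:decomp}) can be written as
\[
\psi_n-\psi_0-P_nD^*=P_nA(\gamma_n-1/g)(Y-Q_f)+P_n(A/g-1)(Q_0-Q_f)+2R_f.
\]
Given $f$ and the pairs $(Z_i,A_i)$, the first term is centered with variance $o_P(1/n)$. Given $f$, the second is centered with variance at most $C\|f-Q_0\|_{P_0}^2/n$. This proves the expansion. Consistency of $f$ and $\gamma_n$ also shows that $A\gamma_n(Y-f)+f$ differs from $D^*+\psi_0$ by $o_P(1)$ in $\|\cdot\|_n$. The variance estimator is therefore consistent. $\Box$

\section{Proof of the Minimax Exponent}\label{app:lower}

{\bf Proof of Theorem \ref{th:minimax}:}
The upper bound on $\mathfrak R_n$ is Theorem \ref{th:eff}(a). The bound $\mathfrak R_n\geq cn^{-1/2}$ follows from Bernoulli outcomes with constant mean and $g=1$. It remains to prove, for each fixed $\eta\in(0,1)$ and all large $n$, that
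\begin{equation}\label{eq:goal}
\mathfrak R_n\geq c\,n^{-(1+\eta)(k-J)/(2J)-\eta}.
\end{equation}

{\em Priors on the outcome regression.}
Let $W\sim\mu$, $M=\lceil n^{(1+\eta)k/J}\rceil$ and $h=C_kM^{-1/k}$, so that $h^J\asymp n^{-1-\eta}$. Put $Q_0=(1+\sigma_i)/2$ on cell $i$ of the $M$-partition, and $Y=AQ_0(W)$. Let $b=C_1Mh^J$ for a large constant $C_1$, and let $\varepsilon=b^{-1/2}n^{-\eta}$. Thus $\varepsilon$ has the order of the right side of (\ref{eq:goal}).

For $v\in\{0,1\}$, let $\pi_v$ be the prior under which the signs $\sigma_i$ are independent with mean $v\varepsilon$. These priors do not depend on $\theta$. Since $\varepsilon\sqrt M\asymp n^{(1-\eta)/2}$,
\begin{equation}\label{eq:sep}
E_{\pi_v}|\psi_0-1/2-v\varepsilon/2|\leq M^{-1/2}=o(\varepsilon).
\end{equation}

{\em Blocks and treatment mechanisms.}
Fix a $\theta$ of full rank. All bounds below are uniform in $\theta$. Divide $\R^J$ into half-open cubes of side $h$, indexed by $x\in\mathbb Z^J$, and let $x(w)$ index the cube containing $\bar Z(w)$. Call two indices neighbors if their sup-distance is at most one. Only $O(h^{-J})$ indices are neighbors of some $x(w)$, and we keep only these.

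Choose a point $w_i$ in each cell, and assign cell $i$ to block $x(w_i)$. By (\ref{eq:slab}), each block has at most $b$ cells if $C_1$ is large enough. Cells have diameter at most $h$. Hence, if $w$ lies in a cell of block $x$, then $x$ is a neighbor of $x(w)$.

Given numbers $u_x\in[\delta^{1/3^J},1]$, define
\[
g(Z(w))=\prod_{x\text{ neighbor of }x(w)}u_x.
\]
This is a function of $Z$ with values in $[\delta,1]$. At every $w$, it contains the factor $u_x$ of the block to which the cell of $w$ belongs.

{\em Truncating the likelihood ratios.}
The likelihood ratio of $\pi_1$ to $\pi_0$ on block $x$ is $\ell_x=\prod_{i\in x}(1+\varepsilon\sigma_i)$. Let $E_x$ be the event $|\sum_{i\in x}\sigma_i|\leq\sqrt b\,n^{\eta/2}$. On $E_x$ we have $|\log\ell_x|\leq n^{-\eta/2}+n^{-2\eta}$. By Hoeffding's inequality, for large $n$ the complement of $E_x$ has probability at most $2\exp(-cn^\eta)$ under both priors. Define
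\[
\tilde\ell_x=\frac{\ell_x1_{E_x}+1_{E_x^c}}{\pi_1(E_x)+\pi_0(E_x^c)}.
\]
Then $E_{\pi_0}\tilde\ell_x=1$, and $\tilde\ell_x\to1$ uniformly in $x$ and $\sigma$. Let $\tilde\pi_1$ have density $\prod_x\tilde\ell_x$ relative to $\pi_0$. There are polynomially many blocks, so the total variation distance between $\tilde\pi_1$ and $\pi_1$ tends to zero.

{\em Matching moments.}
Fix an integer $s>1/\eta$, and let $U$ be uniform on $[\delta^{1/3^J},1]$. The Gram matrix of $1,U,\ldots,U^s$ is nonsingular. So there is a polynomial $\varphi$ with
\[
E\varphi(U)=0,\qquad E\{\varphi(U)U^a\}=EU^a\quad\text{for }1\leq a\leq s.
\]
Consider three joint priors on $(\sigma,u)$:
\begin{itemize}
\item[$H_0$:] $\sigma\sim\pi_0$. Given $\sigma$, the $u_x$ are independent, with densities $1+(\tilde\ell_x-1)\varphi$ relative to the distribution of $U$. These are probability densities for large $n$.
\item[$\tilde H_1$:] $\sigma\sim\tilde\pi_1$, and the $u_x$ are independent copies of $U$, independent of $\sigma$.
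\item[$H_1$:] the same as $\tilde H_1$, but with $\sigma\sim\pi_1$.
\end{itemize}
Under each prior, different blocks are independent. For any function $\Gamma$ of the signs in block $x$ and any $1\leq a\leq s$,
\begin{equation}\label{eq:match}
E_{H_0}(u_x^a\Gamma)=EU^a\,E_{\pi_0}(\tilde\ell_x\Gamma)=E_{\tilde H_1}(u_x^a\Gamma).
\end{equation}

{\em The data distributions agree.}
Let $\mathcal E$ be the event that every index is a neighbor of $x(W_i)$ for at most $s$ observations $i$. By (\ref{eq:slab}),
\[
\Pr(\mathcal E^c)\leq Ch^{-J}(Cnh^J)^{s+1}=O(n^{1-\eta s})\to0.
\]
Fix covariates in $\mathcal E$. Given $(\sigma,u)$, the probability of a possible sequence $(A_i,Y_i)$ is
\[
\prod_{i:A_i=1}g(Z_i)1\{Q_0(W_i)=Y_i\}\prod_{i:A_i=0}\{1-g(Z_i)\}.
\]
Expand the second product. Each resulting term has the form $\pm\prod_xu_x^{a_x}\Gamma_x$, where $a_x\leq s$ and $\Gamma_x$ depends only on the signs in block $x$.

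If $a_x=0$, then no treated observation lies in a cell of block $x$, because such an observation would contribute a factor $u_x$. In that case $\Gamma_x=1$. If $a_x\geq1$, then (\ref{eq:match}) applies. Every term therefore has the same expectation under $H_0$ and $\tilde H_1$, and the two data distributions coincide on $\mathcal E$. Consequently, the data distributions under $H_0$ and $H_1$ have total variation distance $o(1)$.

{\em Conclusion.}
By the two-point inequality and (\ref{eq:sep}), every estimator $\hat\psi$ satisfies, for large $n$ and every $\theta$ of full rank,
\[
\sum_{v=0}^1E_{\pi_v}\sup_{g\geq\delta}E|\hat\psi-\psi_0|\ \geq\ \sum_{v=0}^1E_{H_v}|\hat\psi-\psi_0|\ \geq\ \varepsilon/4.
\]
Integrate over $\theta$. The priors $\pi_0$ and $\pi_1$ do not depend on $\theta$, so some sign vector has integrated risk at least $\varepsilon/8$. This proves (\ref{eq:goal}). Let $\eta\downarrow0$. $\Box$

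\end{document}
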